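# Dimension-Free Input-Dependent Estimation of Generalization Error under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

When training and test inputs have different distributions, standard estimators of the generalization error are biased. For linear regression with $p$ basis functions and $n$ examples, Sugiyama and Müller gave an estimator whose bias, conditional on the training inputs, is zero if the target is realizable and is $\mathcal O_p(pn^{-1/2})$ otherwise, provided $p=o(n^{1/2})$. In this paper, we remove the dependence on $p$ while keeping the exact unbiasedness. For a bounded weighted residual and a learned function of bounded size, our estimator has bias $\mathcal O_p(n^{-1/2})$ for models of leverage up to order $n/\log^3n$. For every linear learning method, with no condition on its dimension or stability, the bias is $\mathcal O_p(\sqrt{\log n/n})$. It falls to $\mathcal O_p((\log n/n)^{1/2+s/d})$ for $s$-smooth targets in $d$ variables. All three rates are minimax optimal. We also show that any criterion which uses the learning matrix only at the observed inputs has worst-case bias of order at least $\sqrt{p/n}$.

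**Keywords**

linear regression, generalization error, covariate shift, model selection, minimax bias, quadrature

AMS subject classification: Primary: 62J05; Secondary: 62C20

## 1 Introduction

Supervised learning methods are often trained on one input distribution and used on another. This situation is called the *covariate shift* [15]. Model selection then requires an estimate of the error under the test distribution. The training inputs are known to the user, so it is natural to ask that the estimate be nearly unbiased *for those inputs*, and not only on average over inputs that were never drawn.

The modified AIC [15] is asymptotically unbiased, and the subspace information criterion (SIC) [18] is exactly unbiased when the target lies in the model. Sugiyama and Müller [17] obtained both properties with an importance-weighted SIC (IWSIC). Their Lemma 1 shows that its bias given the inputs is zero in the realizable case, of the order of the residual in the almost realizable case, and $\mathcal O_p(n^{-1/2})$ in general. If the number $p$ of basis functions grows, their bound becomes $\mathcal O_p(pn^{-1/2}+p^2n^{-1})$, which vanishes only for $p=o(n^{1/2})$.

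To our knowledge, later work has not removed this dependence. Zhang, Xie and Zhang [23] extend the criterion to model averaging with estimated weights, for fixed $p$. Importance-weighted cross-validation (IWCV) [16] is almost unbiased on average over the inputs, but accuracy guarantees for cross-validation on a given sample rest on *stability* of the learning method [4]. The bootstrap of [22] and the pseudo-labeling of [21] are designed for correct models. For general nonlinear methods, the error may not be estimable at all [10, 11].

In this paper, we show that linearity in the outputs is enough. The learning matrix may depend on the inputs in any measurable way, and the dimension costs at most a factor $\sqrt{\log n}$ (see Table 1). IWSIC compares every learned function with one fixed reference estimator. We replace that reference by quadrature weights adapted to the learning method, using its behavior on inputs that could have been drawn.

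**Table 1:** Bias given the training inputs, for a bounded weighted residual and a learned function of bounded size. The precise conditions are in Section 3.2.

| | IWSIC [17] | Proposed |
|---|---|---|
| Realizable target | $0$ | $0$ |
| $p$ basis functions, leverage up to order $n/\log^3n$ | worst case $\gtrsim\sqrt{p/n}$ | $n^{-1/2}$ (optimal) |
| Arbitrary linear method | not covered | $\sqrt{\log n/n}$ (optimal) |
| Arbitrary linear method, $s$-smooth target | not covered | $(\log n/n)^{1/2+s/d}$ (optimal) |
| Densities should be known | Yes | Yes |
| Closed form | Yes | No |

Section 2 sets up the problem. Section 3 constructs the estimator and states upper and lower bounds. Section 4 gives two examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Problem Formulation

In this section, we fix the setting, which is that of [17] with a wider class of learning methods.

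The inputs $x_1,\dots,x_n\in\mathcal D\subset\mathbb R^d$, $n\ge2$, are independent with density $p_x$, and test inputs have density $p_t$. Both densities are known and strictly positive. We observe $y_i=f(x_i)+\epsilon_i$. The $\epsilon_i$ are independent of each other and of the inputs, with mean zero and unknown variance $\sigma^2$. The target $f$ belongs to $\mathcal H=L^2(p_t)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put
$$w=p_t/p_x,\qquad \tilde v=\sqrt w\,v\quad(v\in\mathcal H).$$
Then $\langle u,v\rangle=\mathbb E[\tilde u\tilde v]$, where the expectation is under $p_x$.

A *linear learning method* outputs
$$\widehat f=\sum_{i=1}^ny_iL_i,$$
where each $L_i\in\mathcal H$ is a Borel function of $(x_1,\dots,x_n)$. Its generalization error is $J=\|\widehat f-f\|^2$. As in [17], the constant $\|f\|^2$ is not estimated, and the bias of an estimator $\widehat J$ is
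$$B=\mathbb E_\epsilon[\widehat J-J]+\|f\|^2 .$$
Here $\mathbb E_\epsilon$ averages over the noise only, so $B$ is a function of the inputs.

Let $\mathcal S\subset\mathcal H$ be a *model* with orthonormal basis $\varphi_1,\dots,\varphi_p$, where $p<n$. Let $r$ be the component of $f$ orthogonal to $\mathcal S$. The target is *realizable* if $r=0$. Define
$$\phi=(\tilde\varphi_1,\dots,\tilde\varphi_p)^\top,\qquad \kappa=|\phi|^2,\qquad \delta=\sup_x|\tilde r(x)|.$$
We call $\kappa$ the *leverage*. It has mean $p$, and it governs the stability of least squares [7].

Let $\widehat f^u=\sum_iy_iL_i^u$ be the importance-weighted least-squares fit in $\mathcal S$. Let $\widehat\sigma^2$ be the ordinary residual sum of squares divided by $n-p$. When the design matrix $(\varphi_k(x_i))$ has rank $p$, IWSIC is
$$\widehat J_{\rm IWSIC}=\|\widehat f\|^2-2\langle\widehat f,\widehat f^u\rangle+2\widehat\sigma^2\sum_i\langle L_i,L_i^u\rangle. \tag{1}$$
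For other designs we set it to zero.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of matrices. The symbol $\lesssim$ hides an absolute constant, and $0/0=0$.

## 3 Generalization Error Estimator

In this section, we construct the estimator, bound its bias, and compare it with other estimators.

### 3.1 Derivation

Since $J-\|f\|^2=\|\widehat f\|^2-2\langle\widehat f,f\rangle$, only $\langle\widehat f,f\rangle$ has to be estimated. Split the indices into halves $I_1,I_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and write
$$\widehat f=\widehat f_1+\widehat f_2,\qquad \widehat f_b=\sum_{i\in I_b}y_iL_i .$$
Nothing is refitted. The function $\widehat f_1$ is free of the outputs in $I_2$, but it still depends on the inputs in $I_2$. We therefore need a quadrature rule for $\langle h,f\rangle$ in which $h$ *depends arbitrarily on the quadrature nodes*.

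Let $\ell=\log(3p)$, and choose $0<K\le c_0n/\ell$, where $c_0$ is the absolute constant fixed in Appendix A. A tuple $z=(z_1,\dots,z_m)\in\mathcal D^m$ is *regular* if
$$\max_j\kappa(z_j)\le K,\qquad \frac1m\sum_j\phi(z_j)\phi(z_j)^\top\succeq\tfrac12I .$$
We treat two cases together.

* **Case A** (the setting of [17]). All $L_i$ lie in $\mathcal S$. Put $\gamma=\min\{\ell,\,1+K\ell^3/n\}$ and $\theta=\min\{1,\kappa/K\}$.
* **Case B.** The $L_i$ are arbitrary. Put $\gamma=\log(3n)$ and $\theta=1$. Here $\mathcal S=\{0\}$ is allowed, in which case every tuple is regular and $K$ is not needed.

The size of the residual is measured by
$$\varrho^2=\inf_{\tau\ge0}\Big\{\frac{\gamma\tau^2}{n}+\mathbb E\big[\theta\,(|\tilde r|-\tau)_+^2\big]\Big\}. \tag{2}$$
This is finite for every $f\in\mathcal H$, and $\varrho^2\le\gamma\delta^2/n$.

**Lemma 1** *Let $n/3\le m\le n$. Let $h$ be a Borel map from $\mathcal D^m$ to the unit ball of $\mathcal S$ (Case A) or of $\mathcal H$ (Case B). There are measurable weights $a(z)\in\mathbb R^m$ such that, for every regular $z$,*
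$$\sum_ja_j(z)\tilde g(z_j)=\langle h(z),g\rangle\ \text{ for all }g\in\mathcal S,\qquad |a(z)|\le\frac{10}{\sqrt m}, \tag{3}$$
*and, for independent $z_j\sim p_x$ and every $f\in\mathcal H$,*
$$\mathbb E\Big[1_{\{z\ \rm regular\}}\Big(\sum_ja_j(z)\tilde f(z_j)-\langle h(z),f\rangle\Big)^2\Big]\lesssim\varrho^2 . \tag{4}$$
*The weights do not depend on $f$. If $h$ is jointly Borel in $z$ and a Euclidean parameter, they can be chosen jointly measurable.*

Fix the examples in $I_b$, and regard $h_b=\widehat f_b/\|\widehat f_b\|$ as a function of the inputs in the other half. Let $(a^{(b)}_j)_{j\notin I_b}$ be the weights that Lemma 1 provides for $h_b$. Let $\mathcal E$ be the observable event that both halves of the inputs are regular. On $\mathcal E$, we define
$$\widehat J=\|\widehat f\|^2-2\widehat T,\qquad \widehat T=\sum_{b=1}^2\|\widehat f_b\|\sum_{j\notin I_b}a_j^{(b)}\sqrt{w(x_j)}\,y_j . \tag{5}$$
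Outside $\mathcal E$, we put $\widehat J=\widehat J_{\rm IWSIC}$.

### 3.2 Unbiasedness

The bias must scale with the learned function. We measure that scale by
$$\widehat V=\|\widehat f_1\|^2+\|\widehat f_2\|^2,\qquad V=\mathbb E_\epsilon\widehat V .$$
The following finite-sample statement is our main result.

**Theorem 2** *For every linear learning method and every $f\in\mathcal H$, the estimator $\widehat J$ has the following properties.*

*(i) If the design matrix has rank $p$ and $f$ is realizable, then $B=0$. In Case A, it suffices for the rank to be $p$ and for all $r(x_i)$ to vanish, and on $\mathcal E$,*
$$|B|\le35\Big(\frac Vn\sum_i\tilde r(x_i)^2\Big)^{1/2}.$$

*(ii)* $\ \mathbb E\big[1_{\mathcal E}\,B^2/V\big]\lesssim\varrho^2\le\gamma\delta^2/n.$

*(iii) If $W=\sup w<\infty$, then* $\ \mathbb E\big[1_{\mathcal E}\,(\widehat J-J+\|f\|^2)^2/\widehat V\big]\lesssim\varrho^2+\sigma^2W/n.$

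Part (iii) shows that the small bias is not obtained at the price of a large variance. In the next corollary, the densities are fixed. The model, the method and the target may vary with $n$ unless stated otherwise.

**Corollary 3** *Suppose $V=\mathcal O_p(1)$. With a suitable $K$, the following hold.*

*(a) In Case A, if $\sup\kappa\le c_0n/\log^3(3n)$, then $B=\mathcal O_p(\delta n^{-1/2})$.*

*(b) In Case B, if $\sup\kappa\le c_0n/\log(3n)$, then $B=\mathcal O_p(\delta\sqrt{\log n/n})$. This includes $\mathcal S=\{0\}$.*

*(c) In Case B with $\mathcal S=\{0\}$, we have $B=o_p(1)$ for every fixed $f\in\mathcal H$.*

*(d) In Case A, if $\mathcal S$ and $f$ are fixed and $\mathbb E[\kappa\tilde r^2]<\infty$, then $B=\mathcal O_p(n^{-1/2})$.*

The moment condition in (d) is the one required by the central limit theorem in the proof of [17, Lemma 1]. Thus the fixed-model result of [17] is recovered with no boundedness assumption. When $\sup\kappa$ is of order $p$, part (a) keeps the same rate for $p$ up to order $n/\log^3n$. Parts (b) and (c) put no limit on the dimension of the learning method.

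The condition on $V$ is mild. On $\mathcal E$, importance-weighted least squares with any positive semi-definite quadratic regularizer satisfies $\|\widehat f\|^2\le\frac2n\sum_iw(x_i)y_i^2$ for all outputs. Hence $\mathbb E[1_{\mathcal E}V]\le2(\|f\|^2+\sigma^2)$.

The normalization in [17] is instead that the entries of the learning matrix are $\mathcal O_p(n^{-1})$. If this holds uniformly in an orthonormal basis and $f$ is bounded, then $V=\mathcal O_p(p)$. For the models in (a) with bounded $\delta$, Theorem 2 then gives $\mathcal O_p(\sqrt{p/n})$ in place of $\mathcal O_p(pn^{-1/2}+p^2n^{-1})$.

For smooth targets, the rate $n^{-1/2}$ is improved even for a fixed model.

**Corollary 4** *Let $\mathcal D=[0,1]^d$, let $p_x$ and $p_t$ be bounded above and away from zero, and let $s>0$. For any linear learning method there is an estimator such that, whenever $f$ lies in the unit ball of the Hölder space $C^s$ and $V=\mathcal O_p(1)$,*
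$$B=\mathcal O_p\big((\log n/n)^{1/2+s/d}\big).$$
*The estimator can also be made exactly unbiased, at all designs of full rank, on any fixed finite-dimensional model $\mathcal S_1\subset C^s$.*

### 3.3 Effectiveness in Model Comparison

For two linear methods with outputs $\widehat f$ and $\widehat f'$, the difference of the errors is
$$\Delta J=\|\widehat f'\|^2-\|\widehat f\|^2-2\langle\widehat f'-\widehat f,f\rangle .$$
The difference $\widehat f'-\widehat f$ is itself a linear method. Let $\widehat T_\Delta$ and $\widehat V_\Delta$ be its values of $\widehat T$ and $\widehat V$, and put $\widehat{\Delta J}=\|\widehat f'\|^2-\|\widehat f\|^2-2\widehat T_\Delta$. Theorem 2(iii) and Markov's inequality give, for $t>0$,
$$\Pr\Big(\mathcal E,\ |\widehat{\Delta J}-\Delta J|>t\sqrt{\widehat V_\Delta(\varrho^2+\sigma^2W/n)}\Big)\lesssim t^{-2}.$$
In the setting of Corollary 3(a), with $\delta$, $\sigma$ and $W$ bounded, the better method is therefore identified once $|\Delta J|$ is large compared with $(\widehat V_\Delta/n)^{1/2}$. No factor depending on $p$ appears.

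### 3.4 Optimality and Relation to Other Methods

Call a method *normalized* if $\|\widehat f\|^2\le\frac1n\sum_iw(x_i)y_i^2$ for all data. Such a method has $\mathbb EV\le\|f\|^2+\sigma^2$. Call an estimator *local* if it is one function, common to all methods, of the training examples and the realized $L_1,\dots,L_n$. Estimators are assumed integrable over the noise.

**Theorem 5** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le p\le n/\log n$, and fix any densities and any noise law. There is a $p$-dimensional model with $\kappa\equiv p$, in which $|\tilde f|\equiv1$ implies $\delta\le2$, such that (i) and (ii) hold.*

*(i) For some normalized method with values in $\mathcal S$, every estimator satisfies, for some $f$ with $|\tilde f|\equiv1$,*
$$\Pr\Big(|B|\ge c\Big(\frac1{\sqrt n}+\frac{\sqrt p\,\log n}{n}\Big)\Big)\ge c .$$

*(ii) For every local estimator, there are a normalized method with values in $\mathcal S$ and an $f$ with $|\tilde f|\equiv1$ such that $\Pr(|B|\ge c\sqrt{p/n})\ge c$.*

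*(iii) In the setting of Corollary 4, for all large $n$ there is a normalized method for which every estimator satisfies $\Pr(|B|\ge c'(\log n/n)^{1/2+s/d})\ge c$ for some $f$ in the unit ball of $C^s$. Here $c'>0$ depends only on $s$, $d$ and the density bounds.*

By (i), the rate in Corollary 3(a) is optimal. Taking $p=\lfloor c_0n/\log(3n)\rfloor$ shows that the logarithm in Corollary 3(b) is necessary. By (iii), the rate in Corollary 4 is optimal.

The modified AIC, SIC and IWSIC are local. So is the criterion of [23] with known densities. By (ii), no sharper analysis of these criteria and no other fixed reference estimator can give Corollary 3(a). They lose a factor of at least $\sqrt p$ in the worst case. The distinction between algorithm-dependent and algorithm-independent estimators was studied for classification by Gastpar et al. [10, 11]; see also [9] on data-dependent events.

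Several ingredients of our construction come from earlier work.

* Weights that are minimax over bounded values, for a known joint law of the sample and the target set, are the subject of Chen, Valiant and Valiant [6]. They approximate the best such weights by semidefinite programming. Lemma 1 adds an explicit rate for node-dependent functionals, together with exactness on a model.
* Avoiding a noise variance estimate by multiplying different outputs is familiar from leave-out estimation [12].
* Regularized whitening, used in Appendix A, is standard in kernel quadrature [1], and Lemma 7(b) is of a known type. Applying the matrix Khintchine inequality to a product of independent copies follows [20, 3].
* Acceleration by a growing space of control variates appears in [14]. Lower bounds by signs on unsampled cells go back to Bakhvalov [2].

### 3.5 Computing the Weights

Lemma 1 is proved by a minimax argument. For bounded leverage and residual, it can be replaced by a finite procedure, which adapts the online gradient method [24] as used by Brown-Cohen [5].

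**Theorem 6** *In Case A, suppose $\sup\kappa\le K$. There are randomized weights for which Theorem 2 holds with $\gamma\delta^2/n$ in place of $\varrho^2$, the expectations in (ii) and (iii) including the randomization. They are obtained from $\mathcal O(n^3)$ unlabeled draws from $p_x$, $\mathcal O(n^6)$ evaluations of the learning matrix, and the solutions of $\mathcal O(n^6)$ convex programs of polynomial size.*

## 4 Examples

In this section, we apply the results to two standard methods.

### 4.1 Local Averaging

Suppose $L_i\ge0$ and $\sum_iL_i\le1$. This covers nearest neighbors, Nadaraya–Watson smoothing with a nonnegative kernel, and trees grown from the inputs in any manner. Then $V\le\sup f^2+\sigma^2$. If $f$ and $w$ are bounded, Theorem 2 with $\mathcal S=\{0\}$ shows that $J-\|f\|^2$ is estimated with root mean square error $\mathcal O(\sqrt{\log n/n})$. This holds in any input dimension and without smoothness.

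### 4.2 Histogram Regression

The dependence of IWSIC on $p$ is visible for ordinary methods too. Let $p_x=1$ on $[0,1]$, and let $p_t$ be $3/2$ on the left half and $1/2$ on the right half. Use $p$ equal bins, with $p$ even, and let $\widehat f$ consist of the bin means. In each left bin, let $f$ be $+1$ on one half and $-1$ on the other. In the right bins, let $f=0$. Then $r=f$ and $\kappa\equiv p$.

Condition on the bin of every input. Let $n_k\ge1$ be the bin counts and $w_k$ the values of $w$. By (1), the conditional mean of the bias of IWSIC is
$$-2\sum_{k\le p/2}\frac{w_k}{pn_k}+2\,\frac{\sum_{k\le p/2}(n_k-1)}{n-p}\sum_{k\le p}\frac{w_k}{pn_k}.$$
For $p\sim n^{0.9}$, all $n_k$ are $(1+o(1))n/p$ with probability tending to one. The expression is then $-(\frac12+o(1))p/n$. On $\mathcal E$, the root mean square bias of IWSIC is thus at least of order $n^{-0.1}$, while that of (5) is $\mathcal O(n^{-1/2})$.

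## 5 Conclusions and Discussion

We showed that the generalization error of any linear learning method can be estimated under the covariate shift with an input-dependent bias that is free of the dimension, up to a necessary logarithm. Exact unbiasedness for realizable targets is retained. The improvement requires information on the learning method beyond the realized learning matrix.

Some questions remain. For leverage between the orders $n/\log^3n$ and $n/\log n$, our upper and lower bounds differ by a factor of up to $\sqrt{\log n}$. The constants are not optimized, and the procedure of Theorem 6 is too costly for practical use. The comparison in Section 3.3 is pairwise. Finally, we assumed known densities, as in the main result of [17], and we have not analyzed the effect of estimating them.

## A Random Matrix Estimates

Let $\mathbb E_m$ denote the average over $m$ independent copies. Put $c_1=10^{-5}$ and $c_0=c_1/3$. We use three facts from [19].

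**(F1)** [19, Theorem 4.1.1] For fixed $p\times p$ matrices $A_j$ and independent standard normal $\omega_j$,
$$\mathbb E\Big\|\sum_j\omega_jA_j\Big\|\le\sqrt{2v\log(2p)},\qquad v=\max\Big\{\Big\|\sum_jA_jA_j^\top\Big\|,\Big\|\sum_jA_j^\top A_j\Big\|\Big\}.$$

**(F2)** [19, Theorem 5.1.1] If $\mathbb E\phi\phi^\top=I_p$ and $|\phi|^2\le K$, then $\Pr(\mathbb E_m\phi\phi^\top\not\succeq\frac12I)\le pe^{-m/(8K)}$.

**(F3)** Suppose that a random matrix $M$ satisfies $\|M\|\le U$, $\|\mathbb EMM^\top\|\le v$, $\|\mathbb EM^\top M\|\le v$ and $\mathbb E\|M\|_F^2\le d_*v$, with $d_*\ge1$. Then for $t\ge1$,
$$\Pr\Big(\|(\mathbb E_m-\mathbb E)M\|>10\big(\sqrt{vt/m}+Ut/m\big)\Big)\le d_*e^{-t}.$$
To see this, apply [19, Theorem 7.3.1] after adding a rank-one term to one variance bound so that its norm is $mv$. The centered sum then has norm at least $x$ with probability at most $4(2d_*+1)\exp\big(-\frac{x^2/2}{mv+2Ux/3}\big)$, for $x\ge\sqrt{mv}+2U/3$. Take $x=10(\sqrt{mvt}+Ut)$. Integrating the tail also gives
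$$\mathbb E\|(\mathbb E_m-\mathbb E)M\|^2\lesssim \frac{v\log(3d_*)}m+\frac{U^2\log^2(3d_*)}{m^2}.$$

**Lemma 7** *On any probability space, let $\psi$ be a random vector in $\mathbb R^k$ with $|\psi|\le1$. Write $\psi_u=\psi^\top u$.*

*(a) Let $\phi$ be any random vector in $\mathbb R^p$ on the same space with $\mathbb E\phi\phi^\top\preceq I$ and $\kappa=|\phi|^2\le K\le c_1m/\ell$. There is a function $R_0\ge0$ of the sample, with $\mathbb ER_0^2\lesssim\min\{\ell,1+K\ell^3/m\}/m$, such that for all $u$,*
$$|(\mathbb E_m-\mathbb E)[\phi\psi_u]|\le R_0|u|+\tfrac14\big(\mathbb E_m[\kappa\psi_u^2]/K\big)^{1/2}.$$

*(b) There is a function $R'\ge0$ of the sample, with $\mathbb ER'^2\lesssim\log(3m)/m$, such that for all $u$,*
$$(\mathbb E\psi_u^2)^{1/2}\le R'|u|+(2\,\mathbb E_m\psi_u^2)^{1/2}.$$

**Proof of (a).** *Step 1: whitening.* Put
$$\lambda=\max\Big\{\ell^{-2},\frac{K\ell}{c_1m}\Big\}\le1,\qquad T=\big(I+\mathbb E[\kappa\psi\psi^\top]/\lambda\big)^{1/2},\qquad\chi=T^{-1}\psi .$$
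Then $|\chi|\le1$, $\mathbb E[\kappa\chi\chi^\top]\preceq\lambda I$ and $\psi_u=\chi^\top Tu$. Let
$$Y=\|(\mathbb E_m-\mathbb E)\kappa\chi\chi^\top\|,\qquad Z=\|(\mathbb E_m-\mathbb E)\phi\chi^\top\| .$$
Fact (F3) applies to $Y$ with $(U,v,d_*)=(K,K\lambda,p/\lambda)$, and to $Z$ with $(\sqrt K,1,p)$. We have $p/\lambda\le(3p)^3$, $K\ell/m\le c_1\lambda$ and $10(\sqrt{6c_1}+6c_1)<1/10$. Taking $t=6\ell$ gives an event $G$, with $\Pr(G^c)\le p^{-2}$, on which
$$Y\le\lambda/10,\qquad Z\le\tfrac1{10}\sqrt{\lambda/K}.$$
The moment form of (F3) gives $\mathbb EY\lesssim\lambda$ and $\mathbb EZ^2\lesssim\ell/m$.

On $G$, we have
$$|Tu|^2=|u|^2+\mathbb E[\kappa\psi_u^2]/\lambda\le|u|^2+\mathbb E_m[\kappa\psi_u^2]/\lambda+\tfrac1{10}|Tu|^2,$$
and hence
$$|Tu|^2\le2|u|^2+2\,\mathbb E_m[\kappa\psi_u^2]/\lambda. \tag{6}$$
Since $|(\mathbb E_m-\mathbb E)[\phi\psi_u]|\le Z|Tu|$, the inequality in (a) holds on $G$ with $R_0=\sqrt2Z$.

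On $G^c$, take $R_0=F$, where $F=\|(\mathbb E_m-\mathbb E)\phi\psi^\top\|_F$. The centered summands have squared Frobenius norm at most $4K$, with mean at most $p$. Expanding the fourth moment gives
$$\mathbb EF^4\le4Kp/m^3+3p^2/m^2\le7p^2/m^2 .$$
By the Cauchy–Schwarz inequality, $\mathbb E[F^21_{G^c}]\le\sqrt7/m$. It remains to prove
$$\mathbb EZ^2\lesssim(1+\lambda\ell^2)/m. \tag{7}$$

*Step 2: removing the logarithm.* Let $X=m^{-1/2}\sum_j\omega_j\phi_j\chi_j^\top$, where the subscript $j$ indicates the $j$-th sample point. Symmetrization and comparison of signs with Gaussians give $\mathbb EZ^2\le(2\pi/m)\mathbb E\|X\|^2$. Condition on the sample, and put
$$\alpha=\|\mathbb E_m\phi\phi^\top\|,\qquad\beta=\|\mathbb E_m\kappa\chi\chi^\top\|,\qquad\mu=\mathbb E_\omega\|X\|^2 .$$
We may assume $\beta>0$, since otherwise $X=0$.

Let $X'$ be an independent Gaussian copy of $X$, and let $X_\pm=(X\pm X')/\sqrt2$. The pair $(X_+,X_-)$ has the law of $(X,X')$, and
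$$XX^\top-X'X'^\top=X_+X_-^\top+X_-X_+^\top .$$
Since $\|\mathbb E_\omega XX^\top\|\le\alpha$, Jensen's inequality gives $\mu\le\alpha+2\,\mathbb E_\omega\|XX'^\top\|$.

Given $X'$, the matrix $XX'^\top=m^{-1/2}\sum_j\omega_j\phi_j(X'\chi_j)^\top$ is a $p\times p$ Gaussian series. Its parameter in (F1) satisfies
$$v\le\Big\|\frac1m\sum_jt_j\phi_j\phi_j^\top\Big\|+\beta\|X'\|^2,\qquad t_j=|X'\chi_j|^2 .$$
Each $X'\chi_j$ is a centered Gaussian vector with $\mathbb E_\omega t_j=\frac1m\sum_i\kappa_i(\chi_i^\top\chi_j)^2\le\beta$. Diagonalizing its covariance and using Jensen's inequality gives $\mathbb E_\omega e^{t_j/(4\beta)}\le\sqrt2$. Therefore
$$\mathbb E_\omega(t_j-4\beta\ell)_+\le4\sqrt2\,\beta e^{-\ell}\le2\beta/p .$$
Using $t_j\le4\beta\ell+(t_j-4\beta\ell)_+$ and $\mathbb E_m\kappa\le p\alpha$, we get $\mathbb E_\omega v\le6\alpha\beta\ell+\beta\mu$. By (F1),
$$\mu\le\alpha+2\sqrt{2\ell(6\alpha\beta\ell+\beta\mu)}\le2\alpha+16\beta\ell^2+\mu/2 .$$
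Thus $\mu\le4\alpha+32\beta\ell^2$. Now $\mathbb E\beta\le\lambda+\mathbb EY\lesssim\lambda$. Also $\mathbb E\alpha\lesssim1$, by (F3) with $(U,v,d_*)=(K,K,p)$. This proves (7).

**Proof of (b).** Define $T$, $\chi$ and $Y$ as above, with $1$ in place of $\kappa$ and with $\lambda=\log(3m)/(c_1m)$. Apply (F3) with $(U,v,d_*)=(1,\lambda,m)$ and $t=6\log(3m)$. Then $Y\le\lambda/10$ with probability at least $1-1/m$. On this event, (6) gives
$$\mathbb E\psi_u^2\le\lambda|Tu|^2\le2\lambda|u|^2+2\,\mathbb E_m\psi_u^2 .$$
Take $R'=\sqrt{2\lambda}$ on this event and $R'=1$ elsewhere. (Q.E.D.)

## B Proof of Lemma 1

Write $\|v\|_2^2=\mathbb Ev^2$ and $\|v\|_m^2=\mathbb E_mv^2$, and let $\Omega$ be the set of regular tuples. Define
$$\mathcal R=\{r\perp\mathcal S:\ \mathbb E[\theta(|\tilde r|-1)_+^2]\le\gamma/n\}.$$
We first find weights for a finitely supported prior on $\mathcal R$, with masses $\pi_1,\dots,\pi_k$ at $r_1,\dots,r_k$.

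Put $\Psi=(\sqrt{\pi_i}\,\tilde r_i)_{i\le k}$. Let $\psi$ be the same vector with each $\tilde r_i$ clipped to $[-1,1]$, and let $\zeta=\Psi-\psi$. Then $|\psi|\le1$ and $\mathbb E[\theta|\zeta|^2]\le\gamma/n$. A subscript $u$ again denotes the inner product with $u\in\mathbb R^k$.

*Step 1: approximate orthogonality on the sample.* Let $A=\{\kappa>K\}$ and $\bar\phi=\phi1_{A^c}$. Then $|\bar\phi|^2\le K\theta$ and $1_A\le\theta$. Since $\mathbb E[\phi\Psi_u]=0$, on $\Omega$ we have
$$\mathbb E_m[\phi\Psi_u]=(\mathbb E_m-\mathbb E)[\bar\phi\psi_u]+(\mathbb E_m-\mathbb E)[\bar\phi\zeta_u]-\mathbb E[\phi1_A\Psi_u].$$
We bound the norms of the three terms.

* By Lemma 7(a) for $\bar\phi$, the first is at most $R_0|u|+\frac14\|\Psi_u\|_m+\frac14(\mathbb E_m[\theta|\zeta|^2])^{1/2}|u|$.
* The second is at most $\|(\mathbb E_m-\mathbb E)\bar\phi\zeta^\top\|_F|u|$. This Frobenius norm has mean square at most $(K/m)\gamma/n\le\gamma/n$.
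* By Bessel's inequality, the third is at most $(\Pr(A)^{1/2}+(\gamma/n)^{1/2})|u|$. Moreover, $\Pr(A)\Pr(\Omega)\le\Pr(A)(1-\Pr(A))^m\le1/m$.

Hence there is an $R_1$ with $\mathbb E[1_\Omega R_1^2]\lesssim\gamma/n$ such that, on $\Omega$ and for all $u$,
$$|\mathbb E_m[\phi\Psi_u]|\le R_1|u|+\tfrac14\|\Psi_u\|_m . \tag{8}$$
If $\mathcal S=\{0\}$, skip this step and put $R_1=0$.

*Step 2: a sampling inequality.* Fix $z\in\Omega$. For $g\in\mathcal S$ and $u\in\mathbb R^k$, let $e=\tilde g+\Psi_u$. Regularity gives $\|g\|\le\sqrt2\|\tilde g\|_m$. By (8) and $\|\Psi_u\|_m\le\|e\|_m+\|\tilde g\|_m$,
$$\|\tilde g\|_m^2=\mathbb E_m[\tilde ge]-\mathbb E_m[\tilde g\Psi_u]\le\|\tilde g\|_m\Big(\tfrac32\|e\|_m+\sqrt2R_1|u|+\tfrac12\|\tilde g\|_m\Big).$$
Therefore
$$\|\tilde g\|_m\le3(\|e\|_m+R_1|u|),\qquad\|g\|\le5(\|e\|_m+R_1|u|). \tag{9}$$

Consider the linear functional
$$\Lambda(g,u)=\Big\langle h(z),\ g+\sum_iu_i\sqrt{\pi_i}\,r_i\Big\rangle .$$
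In Case A it equals $\langle h(z),g\rangle$, so $|\Lambda|\le\|g\|$. In Case B, Lemma 7(b) gives
$$|\Lambda|\le\|g\|+\|\psi_u\|_2+\|\zeta_u\|_2\le2\sqrt2\|\tilde g\|_m+\sqrt2\|e\|_m+\sqrt2\|\zeta_u\|_m+\|\zeta_u\|_2+R'|u| ,$$
and $\mathbb E|\zeta|^2\le\gamma/n$ because $\theta=1$. Since $7\sqrt2<10$, in both cases (9) yields
$$|\Lambda(g,u)|\le10\|e\|_m+R|u|,\qquad\mathbb E[1_\Omega R^2]\lesssim\gamma/n, \tag{10}$$
where $R$ depends on neither $(g,u)$ nor $h$. In Case A we may take $R=5R_1$.

*Step 3: weights for the prior.* By (10), $\Lambda$ is a well-defined linear function of $((e(z_j))_j,u)\in\mathbb R^m\times\mathbb R^k$, dominated by the seminorm on the right-hand side. The Hahn–Banach theorem gives $a\in\mathbb R^m$ and $v\in\mathbb R^k$ with $|a|\le10/\sqrt m$, $|v|\le R$ and
$$\Lambda(g,u)=\sum_ja_je(z_j)+v^\top u\quad\text{for all }(g,u).$$
Setting $u=0$ gives (3). Setting $g=0$ gives
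$$\sum_i\pi_i\Big(\sum_ja_j\tilde r_i(z_j)-\langle h(z),r_i\rangle\Big)^2=|v|^2\le R^2 . \tag{11}$$
Among the minimizers of the left-hand side subject to (3), choose the one of least norm. This choice is measurable in $z$.

*Step 4: removing the prior.* Let $\mathcal A$ be the set of $a\in L^2(\Omega;\mathbb R^m)$ that satisfy (3) almost everywhere. It is nonempty, bounded, closed and convex, and hence weakly compact. Let $Q(a,\pi)$ be the integral over $\Omega$ of the left-hand side of (11). It is affine in $\pi$. In $a$, it is convex and, by Fatou's lemma, lower semicontinuous, so it is weakly lower semicontinuous.

Fan's minimax theorem [8] allows the exchange of minimum and supremum for a function that is convex and lower semicontinuous on a compact convex set and concave in its other argument. Thus
$$\min_{a\in\mathcal A}\sup_\pi Q(a,\pi)=\sup_\pi\min_{a\in\mathcal A}Q(a,\pi)\le C\gamma/n \tag{12}$$
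for an absolute constant $C$, the supremum being over finitely supported priors on $\mathcal R$. Fix a minimizer $a$.

Now let $f\in\mathcal H$ and $\tau\ge0$. If $\tau'>0$ satisfies $\tau'^2\ge\tau^2+(n/\gamma)\mathbb E[\theta(|\tilde r|-\tau)_+^2]$, then $r/\tau'\in\mathcal R$. By (3), the quadrature errors for $f$ and $r$ coincide. The left-hand side of (4) is therefore at most $C\gamma\tau'^2/n$. Taking the infimum over $\tau'$ and $\tau$ proves (4).

*Step 5: measurability in a parameter.* Consider the pairs $(h,a)$, in the corresponding separable $L^2(\Omega)$ spaces, such that $h$ is as in the lemma, (3) holds almost everywhere, and $\sup_\pi Q\le C\gamma/n$. This set is convex and norm closed, hence weakly closed. Its sections in $a$ are nonempty and lie in one weakly compact metrizable ball. The set-valued map sending $h$ to its section is therefore upper semicontinuous with compact values.

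By the selection theorem of [13], a measurable map with nonempty closed values in a Polish space has a measurable selector. Compose this selector with the map from the parameter to $h$, and take a jointly measurable representative.

Wherever the representative violates (3), replace it by
$$a_j=\tfrac1m\phi(z_j)^\top(\mathbb E_m\phi\phi^\top)^{-1}\big(\langle h(z),\varphi_i\rangle\big)_{i\le p}.$$
These weights satisfy (3), since $|a|^2\le2/m$. For each parameter value only a null set is changed, so (4) is preserved. (Q.E.D.)

## C Proofs of Theorem 2 and Corollaries 3 and 4

**Theorem 2.** On $\mathcal E$, Eqs. (3) and (5) give
$$\widehat J-J+\|f\|^2=-2\sum_b\|\widehat f_b\|(D_b+N_b), \tag{13}$$
where
$$D_b=\sum_{j\notin I_b}a_j^{(b)}\tilde r(x_j)-\langle h_b,r\rangle,\qquad N_b=\sum_{j\notin I_b}a_j^{(b)}\sqrt{w(x_j)}\,\epsilon_j .$$
Given all inputs and the noise in $I_b$, the function $\widehat f_b$ and the weights $a^{(b)}$ are fixed. Then $N_b$ has mean zero and variance at most $300\sigma^2W/n$. Hence $B=-2\sum_b\mathbb E_\epsilon[\|\widehat f_b\|D_b]$, and the Cauchy–Schwarz inequality gives
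$$B^2\le4V\,\mathbb E_\epsilon[D_1^2+D_2^2]. \tag{14}$$

Given the examples in $I_b$, the other inputs are independent with density $p_x$. So (4) gives $\mathbb E[1_{\mathcal E}D_b^2]\lesssim\varrho^2$. With (14), this proves (ii). The square of (13) is at most $4\widehat V\sum_b(D_b+N_b)^2$, which proves (iii).

If $r=0$, then $D_b=0$. In Case A, we have $\langle h_b,r\rangle=0$, so $D_b^2\le(300/n)\sum_{j\notin I_b}\tilde r(x_j)^2$. With (14), this proves (i) on $\mathcal E$.

Outside $\mathcal E$, either hypothesis of (i) implies $\mathbb E_\epsilon\widehat f^u=f-r$, $\mathbb E_\epsilon\widehat\sigma^2=\sigma^2$ and $\langle\widehat f,r\rangle=0$. So (1) has zero bias, as in [17]. (Q.E.D.)

**Corollary 3.** If $\Pr(\mathcal E)\to1$, then Theorem 2(ii) and Markov's inequality give $B=\mathcal O_p(\varrho)$.

For (a) and (b), let $K$ be the stated bound on $\sup\kappa$. By (F2), $\Pr(\mathcal E^c)\le2pe^{-n/(24K)}\to0$. Now use $\varrho^2\le\gamma\delta^2/n$, where $\gamma\le2$ in (a).

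For (c), take $\tau=n^{1/4}$ in (2). Then $\varrho\to0$ by dominated convergence.

For (d), take $K=c_0n/\ell$ and $\tau=0$, so that $\varrho^2\le\mathbb E[\kappa\tilde r^2]/K$. Since $\mathbb E\kappa<\infty$, we have $n\Pr(\kappa>K)\to0$. The law of large numbers then gives $\Pr(\mathcal E)\to1$. (Q.E.D.)

**Corollary 4.** Let $\mathcal S$ consist of the piecewise polynomials of degree at most $\lfloor s\rfloor$ on $k^d$ congruent cubes. By the density bounds and the equivalence of norms on polynomials over a cube, $\sup\kappa\le C'k^d$ with $C'$ independent of $k$. For the same reason, the projection onto $\mathcal S$ is bounded in the supremum norm, uniformly in $k$. Taylor's theorem then gives $\delta=\mathcal O(k^{-s})$. Take the largest $k$ with $C'k^d\le c_0n/\log(3n)$, and apply Corollary 3(b).

For the last claim, let $\phi^{(1)}$ be the analogue of $\phi$ for $\mathcal S_1$. Add to $\mathcal E$ the requirement that $G_1=\mathbb E_m\phi^{(1)}\phi^{(1)\top}\succeq I/2$ on both halves. Its probability still tends to one. Let $q$ be the vector of the errors $\langle h,g\rangle-\sum_ja_j\tilde g(z_j)$, as $g$ runs over the orthonormal basis of $\mathcal S_1$. These basis functions lie in $C^s$, so (4) gives
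$$\mathbb E[1_{\mathcal E}|q|^2]=\mathcal O\big((\log n/n)^{1+2s/d}\big).$$
Add $m^{-1}\phi^{(1)}(z_j)^\top G_1^{-1}q$ to $a_j$. The rule becomes exact on $\mathcal S_1$, and its error on $f$ changes by at most $\sqrt2|q|\sup|\tilde f|$. Eq. (14) still holds with $D_b$ equal to the new quadrature error on $f$, so the rate is unchanged. Outside $\mathcal E$, use (1) for the model $\mathcal S_1$. (Q.E.D.)

## D Proof of Theorem 5

The distribution function of the first coordinate maps $p_x$ to the uniform law on $[0,1]$. We identify intervals with their preimages under this map. Let $\tilde\varphi_k$ be $\sqrt p$ times the indicator of the $k$-th of $p$ equal bins. Then $\kappa\equiv p$. Projection onto $\mathcal S$ averages $\tilde f$ over the bins, so $|\tilde f|\equiv1$ implies $\delta\le2$.

For a multiple $M$ of $p$, cut $[0,1]$ into $2M$ equal intervals. Let $A_0$ be the union of the odd-numbered intervals, and call the other $M$ intervals *cells*. Put $\tilde f=1$ on $A_0$ and $\tilde f=\xi_j$ on the $j$-th cell, where the $\xi_j$ are independent uniform signs. We use methods of the form
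$$\widehat f=\bar y\,h,\qquad\bar y=\frac1n\sum_{i:\,x_i\in A_0}\sqrt{w(x_i)}\,y_i,$$
where $h\in\mathcal S$ depends on the inputs and $\|h\|\le1$. These methods are normalized. The mean $\nu=\mathbb E_\epsilon\bar y$ is the fraction of inputs in $A_0$, so $\Pr(\nu\ge1/4)\to1$.

Fix the inputs, and let $O$ be a union of cells containing no input. Reverse the signs on $O$ while keeping $h$ fixed. The law of the outputs is unchanged, so $B$ changes by $4\nu|\langle h,f1_O\rangle|$ in absolute value. The reversal preserves both the law of the signs and $|\langle h,f1_O\rangle|$. Hence, over the signs,
$$\Pr(|B|\ge2\nu t)\ge\tfrac12\Pr(|\langle h,f1_O\rangle|\ge t)\qquad(t>0). \tag{15}$$
In each case below, we average (15) over the inputs and then fix signs that attain at least the average probability.

**(i)** First take $M\in[2n,3n]$ and $\tilde h\equiv1$. Let $O$ be the union of all empty cells, of which there are at least $n$. Then $\langle h,f1_O\rangle=S/(2M)$, where $S$ is the sum of their signs. Since $\mathbb ES^4\le3(\mathbb ES^2)^2$, the Paley–Zygmund inequality gives $\Pr(S^2\ge n/2)\ge1/12$. This yields the rate $n^{-1/2}$.

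Next take $M\in[n/\log n,2n/\log n]$. The expected number of empty cells is at least
$$\frac n{\log n}\Big(1-\frac{\log n}{2n}\Big)^n\to\infty .$$
The indicators of emptiness are pairwise negatively correlated. By Chebyshev's inequality, an empty cell exists with probability tending to one. Let $O$ be the first empty cell, and let $h=\varphi_k$ for the bin containing it ($h=0$ if there is none). Then
$$|\langle h,f1_O\rangle|=\frac{\sqrt p}{2M}\ge\frac{\sqrt p\,\log n}{4n}.$$
Choosing the construction with the larger rate proves (i).

**(ii)** Take $M\in[2n,3n]$, and let $O$ be the union of all empty cells. Let $q$ be the projection of $f1_O$ onto $\mathcal S$. With one more uniform sign $\eta$, put $h=\eta q/\|q\|$. For each fixed $(\xi,\eta)$, this is a function of the inputs, so it defines a normalized method.

At fixed inputs, reversing $\eta$ together with the signs on $O$ leaves $h$ unchanged, and hence also the realized $L_i$. A local estimator therefore has the same mean before and after the reversal. So (15) holds, with $|\langle h,f1_O\rangle|=\|q\|$.

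Let $S_k$ be the sum of the signs of the empty cells in bin $k$, and let $\Sigma=\sum_kS_k^2$. Then $\|q\|^2=p\Sigma/(4M^2)$. We have $\mathbb E\Sigma\ge n$ and $\mathbb E\Sigma^2\le3(\mathbb E\Sigma)^2$. By the Paley–Zygmund inequality, $\|q\|^2\ge p/(72n)$ with probability at least $1/12$. This proves (ii).

**(iii)** Cut $[0,1]^d$ into $k^d$ congruent cubes, with $k^d$ of order $n/\log n$ and each cube of $p_x$-mass at most $\log n/(2n)$. As in (i), some cube is empty with probability tending to one. Fix a nonzero smooth bump with values in $[0,1/2]$ and support inside the unit cube, and let $\beta_j$ be its rescaling to cube $j$. For a small constant $c''>0$, all the functions
$$f=c''\Big(1+k^{-s}\sum_j\xi_j\beta_j\Big)$$
lie in the unit ball of $C^s$.

Let $\widehat f=\bar yh$, where now $\bar y=n^{-1}\sum_i\sqrt{w(x_i)}\,y_i$ and $h=\beta_j/\|\beta_j\|$ for the first empty cube $j$ ($h=0$ if there is none). The mean $\nu=\mathbb E_\epsilon\bar y$ is bounded away from zero. Reversing $\xi_j$ leaves the law of the outputs unchanged and changes $B$ by $4\nu c''k^{-s}\|\beta_j\|$. This is of order $k^{-s-d/2}$, and the argument for (15) proves (iii). (Q.E.D.)

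## E Proof of Theorem 6

By Appendix C, it suffices to construct weights that satisfy (3), and satisfy (4) with the bound $\gamma\delta^2/n$. The construction does not involve $f$, so by scaling we may assume $\delta\le1$ and prove the bound $\gamma/n$. Note that $p\le K\le m$.

*Procedure.* Let $N=m^3$. Add $N-m$ fresh draws from $p_x$ to the $m$ actual nodes, and shuffle the resulting *pool* uniformly. The pool consists of independent draws. The positions of the actual nodes form a uniform tuple of distinct indices, independent of the pool. Let $\Phi$ be the $N\times p$ matrix of the values of $\phi^\top$ on the pool, and let
$$\mathcal K=\{H\in\mathbb R^{N\times N}:\ H\succeq0,\ H_{ii}\le1,\ \operatorname{tr}(\Phi^\top H\Phi)\le N^2/m\}.$$
Draw $t^*$ uniformly from $\{1,\dots,N^2\}$, and set $H_1=0$. For $t=1,\dots,t^*$, do the following.

1. If $t<t^*$, draw a fresh uniform $m$-tuple of distinct indices. If $t=t^*$, use the positions of the actual nodes.
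2. If the corresponding nodes are not regular, put $v_t=0$. Otherwise evaluate $h$ at these nodes. For weights $a$, let $v(a)\in\mathbb R^N$ place the $a_j$ at the chosen indices and be zero elsewhere. Take the least-norm minimizer $a$ of $v(a)^\top H_tv(a)$ subject to (3), and put $v_t=v(a)$.
3. Let $H_{t+1}$ be the Frobenius projection of $H_t+m\,v_tv_t^\top$ onto $\mathcal K$.

Return the weights of round $t^*$. They satisfy (3), and the cost is as stated. Given the pool, $v_{t^*}$ has the law of a uniformly chosen round in a run of $N^2$ rounds with fresh tuples. We analyze that run.

*Good pools.* Let $\mathbb E_N$ be the pool average, and let $\mathbf r$ be the vector of values of $\tilde r$ on the pool. In Case A, the quadrature error in round $t$ is $v_t^\top\mathbf r$, which is at most $10$ in absolute value. Call the pool *good* if
$$\mathbb E_N\phi\phi^\top\preceq2I,\qquad|\mathbb E_N[\phi\tilde r]|^2\le1/m .$$
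We have $\mathbb E\|\mathbb E_N\phi\phi^\top-I\|_F^2\le Kp/N$ and $\mathbb E|\mathbb E_N[\phi\tilde r]|^2\le p/N$. So the pool fails to be good with probability at most $2/m$, and such pools contribute at most $200/m$ to (4). Fix a good pool. Then $H^*=\mathbf r\mathbf r^\top$ belongs to $\mathcal K$.

*One round.* Condition on the past, and factor $(H_t)_{ij}=\psi_i^\top\psi_j$. Then $|\psi_i|\le1$ and $\|\mathbb E_N\phi\psi^\top\|_F^2\le1/m$. Suppose first that the indices are independent and uniform. Lemma 7(a), applied to $\phi/\sqrt2$ under the uniform law on the pool, gives (8) with $\Psi=\psi$ and $R_1=\sqrt2R_0+m^{-1/2}$.

Eq. (9) uses only (8) and regularity. Step 3 of Appendix B, applied to $\Lambda(g,u)=\langle h,g\rangle$, therefore gives weights that satisfy (3) and $v(a)^\top H_tv(a)\le25R_1^2$. Independent indices are distinct with probability at least $1/2$, so conditioning on distinctness at most doubles $\mathbb ER_1^2$. Hence $\mathbb E[v_t^\top H_tv_t]\lesssim\gamma/n$.

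*Summation.* The projection onto $\mathcal K$ is nonexpansive, and $|v_t|^2\le100/m$. Thus
$$\|H_{t+1}-H^*\|_F^2\le\|H_t-H^*\|_F^2-2m\,v_t^\top(H^*-H_t)v_t+10^4 .$$
Summing over $t$ and using $\|H^*\|_F\le N$ gives
$$\frac1{N^2}\sum_{t=1}^{N^2}\mathbb E(v_t^\top\mathbf r)^2\le\frac1{N^2}\sum_{t=1}^{N^2}\mathbb E[v_t^\top H_tv_t]+\frac{1+10^4}{2m}\lesssim\frac\gamma n .$$
(Q.E.D.)
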